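# Functional canonical correlation analysis of Gaussian curves: asymptotic equivalence and a reduction to linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functional canonical correlation analysis (FCCA) for fully observed, jointly Gaussian curves with unknown covariance operators. We assume a uniform version of the dependence condition of He et al. (2003), a summable upper bound on the eigenvalues, and canonical correlations bounded away from one. The experiment is then asymptotically equivalent, in Le Cam's sense, to observing the two sample covariance operators and one conditionally Gaussian matrix. When the covariance operators are known, a Gaussian matrix alone suffices. Within a power scale of dependence conditions, that of He et al. is the weakest under which these equivalences hold for every summable bound. For a canonical correlation separated from the others, we construct scalar responses that make the data contiguous, up to sign, to a functional linear regression sample whose slope is a multiple of the weight function. For the first weight function there is a converse, provided the constant in the dependence condition is not too small. The two problems then have the same minimax rates and sharp constants, in probability, for every sign-invariant loss.

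*Keywords:* Asymptotic equivalence; Canonical correlation analysis; Contiguity; Functional linear regression; Lower bound

## 1. Introduction

Canonical correlation analysis (Hotelling, 1936) describes the dependence between two random vectors by pairs of maximally correlated linear combinations. When the observations are curves $X$ and $Y$, these combinations are $\langle f_k,X\rangle$ and $\langle g_k,Y\rangle$, and the weight functions $f_k,g_k$ solve an eigenproblem involving the inverses of two unknown compact operators.

Leurgans et al. (1993) showed that the sample version of this problem must be regularized. He et al. (2003) gave a condition under which the weight functions exist. Fukumizu et al. (2007) and Eubank and Hsing (2008) studied consistency in more general frameworks. Working under the condition of He et al., Lian (2014) obtained upper and lower bounds for the $L^2$ error and the prediction risk. Further rates appear in Fan and Lian (2016) and Zhou and Chen (2020), and for vectors in Gao et al. (2017) and Ma and Li (2020). Each of these rates concerns a particular distance and a particular parameter class.

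The question raised by Lian (2014) is broader: how well can the weight functions be estimated, in whichever distance is of interest? We address it for Gaussian curves by comparing experiments. We assume the condition of He et al., a summable eigenvalue bound, and correlations bounded away from one. Nothing is assumed about the eigenfunctions or the spacing of the covariance eigenvalues. There are three results.

1. FCCA is globally asymptotically equivalent to an explicit Gaussian matrix model. If the covariance operators are unknown, this model is conditional on their sample versions (Theorems 1 and 2).
2. If the $k$th canonical correlation is separated from the others, any functional linear regression procedure can be used to estimate $f_k$. It keeps all its sign-invariant guarantees that hold with probability tending to one. For $k=1$, and a large enough constant in the dependence condition, no FCCA procedure has better guarantees of this kind (Theorem 3 and Corollary 1).
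3. For eigenvalue bound $j^{-\alpha}$, we find the exact exponent in the dependence condition at which the two equivalences break down (Theorem 4).

Asymptotic equivalence in nonparametric problems goes back to Brown and Low (1996) and Nussbaum (1996), from whom we take the use of a pilot estimator. The closest result is that of Meister (2011) for functional linear regression, where the response is scalar and the parameter enters linearly. Bresler and Harbuzova (2025) use Gram–Schmidt orthogonalization to reduce sparse spiked covariance models to spiked Wigner models. Jiang and Ma (2019) and Stewart (2020) approximate corners of a uniform orthogonal matrix by Gaussian matrices, which corresponds to the null case of one of our steps. Regression on a preliminary canonical variate is used by Gao et al. (2017) to obtain rates in sparse CCA. We know of no earlier equivalence theorem for FCCA, nor of a reduction to regression valid for general losses.

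Section 2 sets up the model and reduces the data to an orthogonal matrix. Section 3 establishes the equivalences, Section 4 treats the weight functions, and Section 5 gives the lower bound. Section 6 discusses limitations. The main approximation is proved in the Appendix.

## 2. Functional canonical correlation analysis

We write $\|\cdot\|$ for Euclidean, $L^2$ and operator norms, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $\langle A,B\rangle=\operatorname{tr}A^TB$. The upper left $m\times m$ corner of $A$ is $A_{[m]}$. The letter $Z$ denotes an array of independent standard normal variables, and $H$ a Haar orthogonal matrix. For an odd function $h$ and a singular value decomposition $A=\sum s_ku_kv_k^T$, put $h(A)=\sum h(s_k)u_kv_k^T$.

We observe independent copies $(X_a,Y_a)$, $a\le n$, of a centered, jointly Gaussian pair in $L^2[0,1]$. The covariance operators $\Sigma_X,\Sigma_Y$ are injective. With eigenvalues in decreasing order, write
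$$X=\sum_j\lambda_{Xj}^{1/2}\xi_j\phi_j,\qquad Y=\sum_j\lambda_{Yj}^{1/2}\eta_j\psi_j,\qquad R_{ij}=E\xi_i\eta_j .$$
Fix $\gamma\in(0,1/2]$, $M>0$, $\bar\rho\in(0,1)$ and a positive, nonincreasing, summable sequence $\bar\lambda_j$. Let $\mathcal P$ consist of all such laws that satisfy the following conditions.

**(C1)** $\sum_{i,j}R_{ij}^2\lambda_{Xi}^{-2\gamma}\le M$ and $\sum_{i,j}R_{ij}^2\lambda_{Yj}^{-2\gamma}\le M$.

**(C2)** $\lambda_{Xj},\lambda_{Yj}\le\bar\lambda_j$ for all $j$.

**(C3)** $\|R\|\le\bar\rho$.

For $\gamma=1/2$, (C1) is the condition of He et al. (2003) used by Lian (2014). The positive results also require the following.

**(C4)** $\omega_j/j\to\infty$, where $\omega_j=\ell_j^{-2\gamma}$ and $\ell_j=(4/j)\sum_{i>j/2}\bar\lambda_i$.

Condition (C4) is automatic when $\gamma=1/2$. For $\bar\lambda_j=j^{-\alpha}$ it says that $2\alpha\gamma>1$. Note that $\omega_j$ is nondecreasing and $\ell_j\ge\bar\lambda_j$. Constants and stochastic orders below are uniform over $\mathcal P$.

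The canonical correlations $\rho_1\ge\rho_2\ge\cdots$ are the singular values in $R=\sum\rho_ku_kv_k^T$, followed by zeros if the rank is finite. The weight functions of $X$ are $f_k=\sum_j\lambda_{Xj}^{-1/2}u_{kj}\phi_j$. When $\gamma=1/2$, they satisfy $\sum\rho_k^2\|f_k\|^2\le M$. Define
$$r(x)=\frac{x}{\sqrt{1+x^2}},\qquad \vartheta(x)=x\sqrt{1+x^2},\qquad \tau=\vartheta^{-1},\qquad T=r^{-1}(R),\qquad \Theta=\vartheta(T).$$
The singular values of $T$ are $t_k=\rho_k/\sqrt{1-\rho_k^2}$. Since $\Theta=R(I-R^TR)^{-1}=(I-RR^T)^{-1}R$, the matrix $\Theta$ also satisfies (C1), with a larger constant.

Let $\hat\Sigma_X=n^{-1}\sum_aX_a\otimes X_a$ have nonzero eigenvalues $\hat\lambda_{Xi}$ and eigenfunctions $\hat\phi_i$, $i\le n$, chosen as functions of $\hat\Sigma_X$. Put
$$(Q_X)_{ai}=\frac{\langle X_a,\hat\phi_i\rangle}{(n\hat\lambda_{Xi})^{1/2}},\qquad (G_X)_{ij}=\Big(\frac{\hat\lambda_{Xi}}{\lambda_{Xj}}\Big)^{1/2}\langle\hat\phi_i,\phi_j\rangle .$$
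Then $Q_X$ is orthogonal, and the $n\times\infty$ matrix of standardized scores is $\boldsymbol\xi=\sqrt n\,Q_XG_X$. Define the same objects for $Y$, and set
$$\hat\Sigma=(\hat\Sigma_X,\hat\Sigma_Y),\qquad O=Q_X^TQ_Y,\qquad\tilde\Theta=G_X\Theta G_Y^T .$$
Thus $O$ contains the sample correlations between the two sets of principal component scores.

Let $P_0$ be the law with the same marginals as $P$ and with $R=0$. The two laws are mutually absolutely continuous, because $\|R\|_F<\infty$ and $\|R\|<1$. Infinite matrix products are limits of truncations, which exist almost surely by martingale convergence under $P_0$. Write $\mathrm{vMF}_n(F)$ for the matrix von Mises–Fisher law on the orthogonal group $\mathbb O(n)$, with Haar density proportional to $\exp(n\langle F,O\rangle)$.

**Proposition 1.** *Under every law in $\mathcal P$, the matrix $Q_X$ is Haar distributed and independent of $(\hat\Sigma,O)$. Hence $(\hat\Sigma,O)$ is sufficient. Given $\hat\Sigma$, we have $O\sim\mathrm{vMF}_n(\tilde\Theta)$.*

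**Proof.** We use the classical invariance argument (cf. James, 1964). Under $P_0$ the two samples can be rotated separately, so $Q_X,O,\hat\Sigma$ are independent and the first two are Haar. Multiplying the bivariate normal likelihood ratios of the canonical pairs gives
$$\log\frac{dP}{dP_0}=\operatorname{tr}(\boldsymbol\xi\Theta\boldsymbol\eta^T)-\tfrac12\|\boldsymbol\xi T\|_F^2-\tfrac12\|\boldsymbol\eta T^T\|_F^2+\text{const}.$$
The first term is $n\langle\tilde\Theta,O\rangle$, and the others depend on the data only through $\hat\Sigma$. ∎

Let $\mu_R$ be the law of $\hat\Sigma$ and $L_R=d\mu_R/d\mu_0$, the marginals being held fixed. Part (a) below shows that the information about $R$ in $\hat\Sigma$ stays bounded as $n$ grows. Write $|F|^2=\sum(i+j)F_{ij}^2$.

**Proposition 2.** *Assume (C1)–(C3).*

*(a) For admissible $R,R'$, we have $E_0L_R^2\le C$ and $E_0(L_R-L_{R'})^2\le C\|R-R'\|_F$.*

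*(b) $\sum_{i,j}\omega_{i\vee j}\tilde\Theta_{ij}^2=O_P(1)$.*

*(c) There are orthogonal matrices $\Omega_X,\Omega_Y$, depending only on $\hat\Sigma,\Sigma_X,\Sigma_Y$, such that $G_X^*=\Omega_XG_X$ and $G_Y^*=\Omega_YG_Y$, padded with zero rows, satisfy*
$$nE_0\|G_X^*x-x\|^2\le C\sum_jjx_j^2,\qquad nE_0\|G_X^*FG_Y^{*T}-F\|_F^2\le C|F|^2$$
*for all deterministic $x$ and $F$.*

By (a), $\mu_R(\mathcal A)\le C\mu_0(\mathcal A)^{1/2}$ for every event $\mathcal A$. Stochastic orders for functions of $\hat\Sigma$ may therefore be checked under $P_0$.

**Proof.** (a) By truncation and Fatou's lemma it suffices to treat finite matrices. The ratio $L_R$ is the average of $(dP/dP_0)(\boldsymbol\xi,H\boldsymbol\eta)$ over $H$. A Gaussian integral and Cauchy's identity give
$$E_0L_RL_{R'}=E\det(I-R^TR'\otimes H)^{-1}=\sum_\kappa s_\kappa(R^TR')\,Es_\kappa(H),$$
where $s_\kappa$ is the Schur polynomial of the eigenvalues.

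We use two further identities (Macdonald, 1995, Sections I.5 and VII.3). First, $Es_\kappa(H)$ is one if the partition $\kappa$ has at most $n$ parts, all even, and is zero otherwise. Second, the sum of $s_\kappa(x)$ over all partitions with even parts is $\Psi(x)=\prod_{i\le j}(1-x_ix_j)^{-1}$.

Now $s_\kappa(R^TR')=\langle\pi_\kappa(R),\pi_\kappa(R')\rangle$, where $\pi_\kappa$ is the corresponding polynomial representation. Thus $E_0L_R^2$ and $E_0(L_R-L_{R'})^2$ are sums of squared norms, and they increase when the restriction on the number of parts is dropped. Hence
$$E_0L_R^2\le\Psi(R^TR),\qquad E_0(L_R-L_{R'})^2\le\Psi(R^TR)-2\Psi(R^TR')+\Psi(R'^TR').$$
Finally, $\log\Psi(A)=\sum_{p\ge1}\{(\operatorname{tr}A^p)^2+\operatorname{tr}A^{2p}\}/(2p)$. This is bounded and Lipschitz in trace norm on sets where $\|A\|\le\bar\rho^2$ and the trace norm is bounded.

(b) Let $x$ be finitely supported and $f=\sum x_j\lambda_{Xj}^{-1/2}\phi_j$. Operator concavity of $s\mapsto s^{1-2\gamma}$ gives
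$$E\sum_i\hat\lambda_{Xi}^{-2\gamma}(G_Xx)_i^2\le E\langle f,\hat\Sigma_X^{1-2\gamma}f\rangle\le\sum_jx_j^2\lambda_{Xj}^{-2\gamma}.$$
Apply this to the columns of $\Theta$, using $EG_Y^TG_Y=I$ and Fatou's lemma. We obtain $E_0\sum\hat\lambda_{Xi}^{-2\gamma}\tilde\Theta_{ij}^2\le C$. By Ky Fan's inequality,
$$\hat\lambda_{Xj}\le\frac2j\sum_{i>j/2}\hat\lambda_{Xi}\le\frac2j\sum_{i>j/2}\langle\phi_i,\hat\Sigma_X\phi_i\rangle .$$
A convex combination of $\chi_n^2/n$ variables exceeds 2 with probability at most $(2/e)^{n/2}$, by Chernoff's bound and Jensen's inequality. So $\hat\lambda_{Xj}\le\ell_j$ for all $j\le n$, with probability tending to one. The same argument applies to $Y$.

(c) Let $S$ be the upper triangular QR factor of a standard Gaussian matrix with $n'\in[n-2\sqrt n,n]$ rows, padded with zero rows to be square if necessary. Its entries are independent. In its first $n'$ rows, $S_{jj}\sim\chi_{n'-j+1}$ and the entries above the diagonal are standard normal. Since $E(\chi_d-\sqrt n)^2\le\{2d+(n-d)^2\}/n$,
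$$E\|(S-\sqrt nI)x\|^2\le C\sum_jjx_j^2. \tag{1}$$
Take $\sqrt nG_X^*$ and $\sqrt nG_Y^*$ to be the triangular factors of $\boldsymbol\xi$ and $\boldsymbol\eta$. This gives the first bound. The second follows from
$$G_X^*FG_Y^{*T}-F=(G_X^*-I)FG_Y^{*T}+F(G_Y^*-I)^T$$
and $EG_Y^{*T}G_Y^*=I$. ∎

## 3. Asymptotic equivalence

For two experiments with the same parameter set, the Le Cam distance $\Delta$ is the infimum of the $\varepsilon$ such that each can be mapped to within total variation $\varepsilon$ of the other, uniformly, by a Markov kernel free of the parameter. If $\Delta\to0$, the attainable risk functions agree asymptotically for all uniformly bounded losses.

To describe the Gaussian model, let
$$\iota(x,y)=\frac{\{r(x)-r(y)\}\{\vartheta(x)-\vartheta(y)\}}{(x-y)^2}.$$
This extends to a smooth positive function with $\iota(x,0)=\iota(0,y)=1$. For a finite or infinite matrix $T=\sum t_ku_kv_k^T$, let $\mathcal I_T$ be the operator on matrices that multiplies $u_kv_l^T\pm u_lv_k^T$ by $\iota(t_k,\pm t_l)$ and is the identity on the orthogonal complement of these matrices. Let $N_n(T)$ be the law of
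$$W=T+n^{-1/2}\,\mathcal I_T^{-1/2}Z.$$

**Lemma 1.** *Let $h$ be odd and smooth near $[-K,K]$. For $\|A\|\le K$,*
$$\|D^ph(A)[F_1,\dots,F_p]\|_F\le C\|F_1\|_F\|F_2\|\cdots\|F_p\|,$$
*and the same holds with operator norms throughout. Moreover, $\mathcal I_T=Dr(T)\circ D\vartheta(T)$. If $\|T\|_F,\|T'\|_F\le K$, then*
$$C^{-1}I\preceq\mathcal I_T\preceq CI,\qquad\|\mathcal I_T-\mathcal I_{T'}\|_F\le C\|T-T'\|_F .$$
*The constants do not depend on the sizes of the matrices.*

**Proof.** The matrix $h(A)$ is the upper right block of $h(\mathbf A)$, where $\mathbf A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$. After a smooth cutoff, $h(\mathbf A)=\int\hat h(s)e^{is\mathbf A}ds$ with $\hat h$ rapidly decreasing. Duhamel's formula gives the derivative bounds. The same argument applies to any smooth function of a symmetric matrix.

In singular bases, $Dh(T)$ multiplies $u_kv_l^T\pm u_lv_k^T$ by the divided difference of $h$ at $(t_k,\pm t_l)$. This gives the formula for $\mathcal I_T$ and its spectral bounds.

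Write $\iota(x,y)=1+xy\,g(x,y)$ with $g$ smooth, and cut off $g$. Then $\mathcal I_T-I$ is a restriction of the map
$$F\mapsto\iint\hat g(s,s')\,\mathbf Te^{is\mathbf T}F\,\mathbf Te^{is'\mathbf T}\,ds\,ds'.$$
The map $F\mapsto AFB$ has Hilbert–Schmidt norm $\|A\|_F\|B\|_F$. The last bound follows from this and Duhamel's formula. ∎

Since $\mathcal I_0=I$, the noise in $N_n(T)$ is a Hilbert–Schmidt perturbation of white noise. For $\|T\|_F,\|T'\|_F\le K$, the formula for the Kullback–Leibler divergence of Gaussian laws gives
$$\mathrm{KL}\big(A+n^{-1/2}\mathcal I_T^{-1/2}Z,\ A'+n^{-1/2}\mathcal I_{T'}^{-1/2}Z\big)\le C\big(n\|A-A'\|_F^2+\|T-T'\|_F^2\big). \tag{2}$$
We pass from KL to total variation by Pinsker's inequality without further comment.

The main approximation is the following. It is proved in the Appendix.

**Proposition 3.** *Let $\omega_j>0$ be nondecreasing with $\omega_j/j\to\infty$, and let $K<\infty$. Over all $n\times n$ matrices $\Theta$ with $\sum\omega_{i\vee j}\Theta_{ij}^2\le K$, the experiments $\{\mathrm{vMF}_n(\Theta)\}$ and $\{N_n(\tau(\Theta))\}$ are asymptotically equivalent. The kernels depend only on $n$ and $(\omega_j)$.*

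Let $\mathcal E_n$ be the experiment of observing the $n$ pairs of curves. Let $\mathcal G_n$ be that of observing $\hat\Sigma$, with its original law, and an $n\times n$ matrix $W$ with conditional law $N_n(\tau(\tilde\Theta))$.

**Theorem 1.** *Under (C1)–(C4), with $\Sigma_X,\Sigma_Y$ and $R$ all unknown, $\Delta(\mathcal E_n,\mathcal G_n)\to0$.*

**Proof.** By Proposition 1 we may replace the curves by $(\hat\Sigma,O)$. Keep $\hat\Sigma$ and apply the kernels of Proposition 3 to $O$ or to $W$. For each $K$, the total variation error is at most $o(1)+P(\sum\omega_{i\vee j}\tilde\Theta_{ij}^2>K)$. Let $K\to\infty$ and use Proposition 2(b). ∎

Let $\mathcal W_n$ be the experiment of observing only an infinite matrix $W\sim N_n(T)$.

**Theorem 2.** *Under (C1)–(C4), with $\Sigma_X,\Sigma_Y$ known, $\Delta(\mathcal E_n,\mathcal W_n)\to0$.*

**Proof.** We compare $\mathcal G_n$ with $\mathcal W_n$. The matrices $\Omega_X,\Omega_Y$ are now observable. Replace $W$ in $\mathcal G_n$ by $\Omega_XW\Omega_Y^T$, and pad it with independent $N(0,1/n)$ entries to obtain an infinite matrix $W^*$. Put
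$$\mathcal LF=\sqrt n\,(G_X^*FG_Y^{*T}-F),\qquad s(F)=\tau(F+n^{-1/2}\mathcal LF)-\tau(F).$$
Given $\hat\Sigma$, we have $W^*\sim N_n(T+s(\Theta))$. By Proposition 2(c), $\|\mathcal L\Theta\|_F=O_P(1)$, so $\|s(\Theta)\|_F=O_P(n^{-1/2})$.

Let $q=\lceil\log n\rceil$. In either experiment, form a pilot $\Pi$ by adding fresh noise $n^{-1/4}Z$ to the $q\times q$ corner of the observed matrix. That corner differs from $T_{[q]}$ by $O_P(qn^{-1/2})=o_P(n^{-1/4})$ in Hilbert–Schmidt norm. At a total variation cost $o(1)$, we may therefore assume that $\Pi=T_{[q]}+n^{-1/4}Z$, independently of the observations.

Among the admissible matrices $T$ supported on the $q\times q$ corner, let $\hat T$ be nearest to $\Pi$. Put $\hat R=r(\hat T)$ and $\hat\Theta=\vartheta(\hat T)$. The matrix $R_{[q]}$ is admissible and tends to $R$ uniformly, so $\|\hat T-T\|_F=o_P(1)$. Both $\Theta$ and $\hat\Theta$ lie in an ellipsoid with weights $\omega_{i\vee j}$. Hence (C4) gives $|\hat\Theta-\Theta|=o_P(1)$.

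By independence and Proposition 2(c), $\|\mathcal L(\hat\Theta-\Theta)\|_F=o_P(1)$. Since
$$\sqrt n\,s(F)=\int_0^1D\tau(F+xn^{-1/2}\mathcal LF)[\mathcal LF]\,dx,$$
Lemma 1 yields $\sqrt n\|s(\hat\Theta)-s(\Theta)\|_F=o_P(1)$. By (2), the law of $(\Pi,\hat\Sigma,W^*-s(\hat\Theta))$ is within $o(1)$ of
$$\operatorname{law}(\Pi)\otimes\mu_R\otimes N_n(T). \tag{3}$$
The forward kernel outputs $W^*-s(\hat\Theta)$.

Conversely, given $W\sim N_n(T)$, form the pilot and simulate $\hat\Sigma\sim\mu_{\hat R}$. By Proposition 2(a), the law of $(\Pi,\hat\Sigma,W)$ is also within $o(1)$ of (3). The reverse kernel outputs $(\hat\Sigma,W+s(\hat\Theta))$. ∎

## 4. Estimation of the weight functions

In this section $\gamma=1/2$. Fix $k\ge1$ and $\delta>0$. Let $\mathcal P_{k,\delta}$ consist of the laws in $\mathcal P$ with $|\rho_l-\rho_k|\ge\delta$ for all $l\ne k$; in particular, $\rho_k\ge\delta$. Let $\mathbb L_{\Sigma_X,b}$ be the law of a sample of size $n$ from the functional linear model
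$$V=\langle b,X\rangle+z,\qquad X\sim N(0,\Sigma_X),\qquad z\sim N(0,1)\text{ independent of }X. \tag{4}$$
Recall that $P_n$ is contiguous to $Q_n$, written $P_n\triangleleft Q_n$, if $Q_n(\mathcal A_n)\to0$ implies $P_n(\mathcal A_n)\to0$.

By (C4) we can choose integers $m=m_n$ with
$$m/\sqrt n\to0,\qquad\omega_m/\sqrt n\to\infty. \tag{5}$$
For example, $m=\lceil\sqrt n/\log n\rceil$ works for every bound $\bar\lambda_j=Cj^{-\alpha}$ with $\alpha>1$.

Compute $W$ from the curves by the kernel of Theorem 1. Let $\hat v$ be the $k$th right singular vector of $W_{[m]}$, multiplied by an independent random sign. Define responses $V^*=(V_1^*,\dots,V_n^*)^T$ by
$$y=W\binom{\hat v}{0},\qquad V^*=\sqrt n\,Q_Xy .$$
The construction uses neither covariance operator, and it does not depend on any loss.

**Theorem 3.** *Let $\gamma=1/2$. For every sequence of laws in $\mathcal P_{k,\delta}$, with $b=t_kf_k$,*
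$$\operatorname{law}\big((X_a,V_a^*)_{a\le n}\big)\ \triangleleft\ \tfrac12\big(\mathbb L_{\Sigma_X,b}+\mathbb L_{\Sigma_X,-b}\big).$$

**Proof.** Contiguity is transitive, passes to statistics, and survives $o(1)$ changes in total variation. It follows from bounded KL divergence. It may also be checked conditionally on a variable that has the same law on both sides. For this it is enough to treat all sequences of values from sets of probability arbitrarily close to one, by Markov's inequality.

*Step 1: a deterministic signal.* In (4), given the curves, $Q_X^TV/\sqrt n\sim N(t_kG_Xu_k,I/n)$. By Proposition 1 and Theorem 1, we may assume that $(\hat\Sigma,W)$ comes from $\mathcal G_n$ and that $Q_X$ is independent of it. It suffices to prove, conditionally on $\hat\Sigma$ and for one choice of the sign of $\hat v$, that
$$\operatorname{law}(y)\triangleleft N(t_kG_Xu_k,I/n). \tag{6}$$
The random sign then produces the mixture.

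Let $(\tilde t,\tilde u,\tilde v)$ be the $k$th singular triple of $\tilde T=\tau(\tilde\Theta)$. By (C1), $\sum_jju_{kj}^2\le C$. Proposition 2(c) and Lemma 1 give
$$\|\Omega_X\tilde T\Omega_Y^T-T\|_F+\|\Omega_XG_Xu_k-u_k\|=O_P(n^{-1/2}),$$
with zero padding understood. By the Weyl and Davis–Kahan inequalities, $\tilde t$ is separated from the other singular values with probability tending to one. For a suitable sign they also give
$$\|\tilde t\tilde u-t_kG_Xu_k\|=O_P(n^{-1/2}). \tag{7}$$
The row and column norms of $\tilde T$ are at most those of $\tilde\Theta$, so $\sum\omega_{i\vee j}\tilde T_{ij}^2=O_P(1)$.

We now condition on $\hat\Sigma$ and treat these bounds as deterministic. By (2) with $T'=0$, we may take $W=\tilde T+n^{-1/2}Z$.

*Step 2: the last $n-m$ coordinates.* Partition $\tilde T$ into blocks $T_{11},T_{12},T_{21},T_{22}$, with $T_{11}$ of size $m\times m$. The last three have Hilbert–Schmidt norm at most $\epsilon=C\omega_m^{-1/2}$, and $\sqrt n\epsilon^2\to0$. Let $(t,u,v)$ be the $k$th singular triple of $T_{11}$. The vectors
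$$u'=\binom{u}{T_{21}v/t},\qquad v'=\binom{v}{T_{12}^Tu/t}$$
have norms $1+O(\epsilon^2)$. They satisfy $\tilde Tv'=tu'+O(\epsilon^2)$ and $\tilde T^Tu'=tv'+O(\epsilon^2)$. Since $t=\tilde t+O(\epsilon)$ and $\tilde t$ is separated, we can choose the sign of $(u,v)$ so that
$$\|tu'-\tilde t\tilde u\|=O(\epsilon^2). \tag{8}$$

Take $\langle\hat v,v\rangle>0$, so that $\|\hat v-v\|=O_P(\sqrt{m/n})$. Given $W_{[m]}$, the last $n-m$ coordinates of $y$ have law $N(T_{21}\hat v,I/n)$, and
$$\sqrt n\|T_{21}(\hat v-v)\|=O_P(\epsilon\sqrt m)=o_P(1).$$
They may thus be replaced by an independent $N(T_{21}v,I/n)$ vector. By (7) and (8), claim (6) follows once we show that the law of $y_1=W_{[m]}\hat v$ is contiguous to $N(tu,I_m/n)$.

*Step 3: the first $m$ coordinates.* Write $W_{[m]}=tuv^T+T_\perp+\Xi$, where $\Xi=n^{-1/2}Z$. Set
$$x=W_{[m]}v=tu+e,\qquad S=W_{[m]}(I-vv^T)W_{[m]}^T .$$
Then $e\sim N(0,I_m/n)$ is independent of $S$. The vector $y_1$ satisfies $(xx^T+S)y_1=\|y_1\|^2y_1$ and $\langle x,y_1\rangle>0$. Solving for $x$ gives $x=\chi(y_1)$, where
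$$\chi(w)=c(w)\Big(I-\frac{S}{\|w\|^2}\Big)w,\qquad c(w)=\Big(1-\frac{w^TSw}{\|w\|^4}\Big)^{-1/2}.$$
Let $\varphi$ be the density of $N(tu,I_m/n)$. By the area formula, the conditional law of $y_1$ given $S$ has density at most $\varphi(\chi(w))|\det D\chi(w)|$. It therefore suffices to show that
$$\frac{\varphi(x)}{\varphi(y_1)}\,|\det D\chi(y_1)|=O_P(1). \tag{9}$$

We have $T_\perp^Tu=0$, $T_\perp v=0$, $\|T_\perp\|_F\le C$ and $m=o(\sqrt n)$. Hence $\operatorname{tr}S=O_P(1)$ and
$$\|Su\|\le\|T_\perp\Xi^Tu\|+\|\Xi\|^2=O_P(n^{-1/2}).$$
Independence of $e$ and $S$ then gives
$$\|Se\|+\|Sx\|+|\langle e,x\rangle|=O_P(n^{-1/2}),\qquad\langle Se,x\rangle=O_P(n^{-1}).$$
With probability tending to one, $\|y_1\|^2=t^2+o_P(1)$ is bounded away from the spectrum of $S=T_\perp T_\perp^T+o_P(1)$. Writing $c=c(y_1)\ge1$, we get
$$Sy_1=c^{-1}(I-S/\|y_1\|^2)^{-1}Sx=O_P(n^{-1/2}).$$
Thus $c=1+O_P(n^{-1/2})$, and
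$$d:=y_1-x=(1-c)y_1+cSy_1/\|y_1\|^2=O_P(n^{-1/2}).$$
Substituting $y_1=x+d$ on the right gives
$$\langle e,d\rangle=(1-c)\langle e,x+d\rangle+c\|y_1\|^{-2}\langle Se,x+d\rangle=O_P(n^{-1}).$$
Consequently $\log\{\varphi(x)/\varphi(y_1)\}=n\langle e,d\rangle+n\|d\|^2/2=O_P(1)$.

Finally, $D\chi(y_1)$ equals $c(I-S/\|y_1\|^2)$ plus a matrix of rank at most two and norm $O_P(1)$. The trace norm of $D\chi(y_1)-I$ is therefore at most $m(c-1)+O_P(1)=O_P(1)$. Its exponential bounds $|\det D\chi(y_1)|$, which proves (9). ∎

Let $\mathcal B$ be any set of pairs $(\Sigma_X,\pm t_kf_k)$ arising from $\mathcal P_{k,\delta}$, with both signs included. Let $\mathcal P(\mathcal B)$ contain all laws in $\mathcal P_{k,\delta}$ whose pair lies in $\mathcal B$. Let $d_n(\,\cdot\,;\Sigma_X,b)$ be any measurable loss unchanged by $b\mapsto-b$. Since $t_k^2=\langle b,\Sigma_Xb\rangle$, this covers all sign-invariant losses for $f_k$ and $\rho_k$. Procedures may be randomized.

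**Corollary 1.** *Let $\gamma=1/2$, and let $a_n$ be any sequence. Consider two statements.*

*(i) Some procedure in model (4) satisfies $\sup_{\mathcal B}\mathbb L_{\Sigma_X,b}(d_n>a_n)\to0$.*

*(ii) Some procedure based on the pairs of curves satisfies $\sup_{\mathcal P(\mathcal B)}P(d_n>a_n)\to0$.*

*Then (i) implies (ii), with the same procedure applied to $(X_a,V_a^*)$. If $k=1$ and $M\ge\{\bar\lambda_1(1-\bar\rho^2)\}^{-1}$, the two statements are equivalent.*

**Proof.** For the first implication, apply Theorem 3 along a sequence of laws that nearly attain the supremum.

For the converse, fix an orthonormal basis $\psi_j$ and put $c^2=\bar\lambda_1(1-\bar\rho^2)$. From a regression sample and fresh standard normal variables $z_{aj}$, form
$$Y_a=c\Big(V_a\psi_1+\sum_{j\ge2}(\bar\lambda_j/\bar\lambda_1)^{1/2}z_{aj}\psi_j\Big).$$
The pair $(X_a,Y_a)$ is Gaussian. Its only nonzero canonical correlation is $\rho_1$, with weight function $f_1$. Also $\lambda_{Y1}=c^2/(1-\rho_1^2)\in[c^2,\bar\lambda_1]$. The two sums in (C1) are $\rho_1^2\|f_1\|^2\le M$ and $\rho_1^2/\lambda_{Y1}\le M$. So the law belongs to $\mathcal P(\mathcal B)$, and the procedure in (ii) can be applied. ∎

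Taking $a_n=D_nr_n$ with arbitrary $D_n\to\infty$ transfers a rate $r_n$ in probability. Taking $a_n=Dr_n$ transfers its constant.

For example, suppose that $\lambda_{Xj}-\lambda_{X,j+1}\ge cj^{-\alpha-1}$ and $|\langle f_k,\phi_j\rangle|\le Cj^{-\beta}$, where $\alpha>1$ and $\beta>1+\alpha/2$. Hall and Horowitz (2007) estimate the slope in (4) with squared $L^2$ error $O_P(n^{-(2\beta-1)/(\alpha+2\beta)})$. In that model $n^{-1}\sum V_a^2-1$ estimates $t_k^2$ at rate $n^{-1/2}$. Hence $\pm f_k$ is estimable at the Hall–Horowitz rate in FCCA. Beyond (C1), no smoothness is needed for $g_k$ or for any other canonical pair.

## 5. Lower bound

We now show that (C4) is sharp for polynomial eigenvalue bounds, including the boundary case.

**Theorem 4.** *Let $\bar\lambda_j=j^{-\alpha}$ with $\alpha>1$ and $2\alpha\gamma\le1$. Even if the marginals are known, with $\lambda_{Xj}=\lambda_{Yj}=j^{-\alpha}$,*
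$$\liminf_n\Delta(\mathcal E_n,\mathcal G_n)>0,\qquad\liminf_n\Delta(\mathcal E_n,\mathcal W_n)>0 .$$

For any $\gamma<1/2$ we may take $\alpha=1/(2\gamma)$. Thus $\gamma=1/2$, the condition of He et al., is the smallest exponent for which the conclusions of Theorems 1 and 2 hold for every summable $\bar\lambda$.

**Proof.** Let $p=Kn$ and $R=\sigma n^{-1/2}uv^T$, where $u,v$ are independent and uniform on the unit sphere of $\mathbb R^p$. The integer $K$ will be large, and then $\sigma>0$ small. The sums in (C1) are at most $\sigma^2K\le M$.

An action is a $p\times p$ matrix $A$ with $\|A\|\le1$ and rank at most $n$. Its gain is $g=pn^{-1/2}u^TAv$. If the data are independent of $(u,v)$, then $E_0g=0$ and $E_0g^4\le9$.

In this proof, $G_X,G_Y$ denote their first $p$ columns. With probability tending to one, their $n$ singular values lie in $[\sqrt K-2,\sqrt K+2]$. By Proposition 2(a) and (2), the following changes cost $o(1)$ in total variation:

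- In $\mathcal G_n$, draw $\hat\Sigma$ from $\mu_0$ conditioned on this event, and take $W=G_XRG_Y^T+n^{-1/2}Z$.
- In $\mathcal W_n$, take $W=R+n^{-1/2}Z$.

In each experiment, the likelihood ratio $\Lambda$ against $R=0$ now satisfies
$$E_0(\Lambda-1-\sigma u^T\Gamma v)^2\le C_K\sigma^4 .$$
Here, under $R=0$, the matrix $\Gamma$ is $\sqrt n\,G_X^TOG_Y$ in $\mathcal E_n$, $G_X^TZG_Y$ in $\mathcal G_n$, and $Z_{[p]}$ in $\mathcal W_n$. Indeed, in $\mathcal E_n$ the left side equals $(1-\sigma^2/n)^{-n}-1-\sigma^2$. In the other two it equals $E(e^x-1-x)$, where $x\le C_K\sigma^2$ is the squared length of the standardized shift.

The expected gain of any rule is therefore
$$E_0\Lambda g=\frac{\sigma}{p\sqrt n}\,E_0\langle A,\Gamma\rangle+O_K(\sigma^2).$$
The maximum of $\langle A,\Gamma\rangle$ is the sum of the $n$ largest singular values of $\Gamma$. So the best coefficient of $\sigma$ is asymptotically

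- at least $(1-2/\sqrt K)^2$ in $\mathcal E_n$;
- at most $(1+2/\sqrt K)^2\cdot8/(3\pi)$ in $\mathcal G_n$, by the quarter-circle law;
- at most $2/\sqrt K$ in $\mathcal W_n$, since $E\|Z_{[p]}\|\le2\sqrt p$.

Because $8/(3\pi)<1$, for large $K$ and small $\sigma$ the best gain in $\mathcal E_n$ exceeds the other two by a fixed amount.

In all three experiments, every rule has $Eg^2\le(E_0\Lambda^2E_0g^4)^{1/2}\le C$. A kernel with total variation error $\varepsilon$ would therefore reproduce the best gain of $\mathcal E_n$ to within $C\sqrt\varepsilon$. Hence $\varepsilon$ is bounded away from zero. ∎

## 6. Discussion

The condition of He et al. was introduced to make the weight functions exist. For Gaussian curves it also marks, within the scale (C1), the point at which the Gaussian matrix approximation holds for every summable eigenvalue bound. Under the assumptions of Corollary 1, the unknown second weight function and the remaining canonical pairs then cost nothing, in rate or in constant, for estimating $f_1$.

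The proofs use Gaussianity and complete observation of the curves throughout. Contiguity transfers statements that hold with probability tending to one; it does not give moments of unbounded losses or exact confidence levels. The converse in Corollary 1 is proved only for the first pair. Theorem 4 concerns the experiments $\mathcal G_n$ and $\mathcal W_n$, and leaves open whether the reduction to regression survives under weaker conditions.

## Appendix. Proof of Proposition 3

We use the following facts (Bobkov and Ledoux, 2000). Let $Q$ have density proportional to $e^{-U}$ on an open convex set, with $\nabla^2U\succeq\kappa I$. Then 1-Lipschitz functions are sub-Gaussian under $Q$ with variance proxy $1/\kappa$. If $dP\propto e^h\,dQ$, then
$$\mathrm{KL}(P,Q)\le\frac1{2\kappa}E_P\|\nabla h\|^2,\qquad W_2^2(P,Q)\le\frac2\kappa\,\mathrm{KL}(P,Q), \tag{10}$$
where $W_2$ is the quadratic Wasserstein distance.

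**Lemma 2.** *(a) For $H$ Haar on $\mathbb O(n)$, we have $Ee^{\langle F,H\rangle}\le\exp(C\|F\|_F^2/n)$.*

*(b) Let $B$ have the law of a $p\times q$ corner of a Haar matrix on $\mathbb O(n')$, tilted by $e^{n\langle F,B\rangle}$, where $n'-p-q-1\ge n/2$. Then (10) applies with $\kappa=n/2$. For fixed matrices $G,G'$ and $s>0$,*
$$\|EB\|_F\le2\|F\|_F,\qquad E\|G(B-EB)G'\|_F^2\le2\|G\|_F^2\|G'\|_F^2/n,$$
$$P\big(\|B-EB\|>C\sqrt{(p+q)/n}+s\big)\le e^{-cns^2}.$$

**Proof.** (a) In the polar decomposition $Z=H(Z^TZ)^{1/2}$, we have $E(Z\mid H)=c_n\sqrt nH$ with $\inf c_n>0$. Apply Jensen's inequality.

(b) The untilted density is proportional to $\det(I-B^TB)^{(n'-p-q-1)/2}$ on $\|B\|<1$ (Eaton, 1989, Chapter 7). The gradient of $-\frac12\log\det(I-B^TB)$ is the matrix function associated with $x/(1-x^2)$. Its divided differences are at least one, which gives the stated $\kappa$.

Every tilt therefore has covariance at most $(2/n)I$. This gives the second bound, and also the first, on differentiating the mean along the tilt. The third follows from sub-Gaussianity and a union bound over nets of the two unit spheres. ∎

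Choose $m$ as in (5), and choose $\bar m\ge\sqrt n$ with $\bar m/n\to0$ and $\omega_{\bar m}/n\to\infty$. The kernels below depend only on $n,m,\bar m$. Put $\epsilon^2=K/\omega_m$. Then
$$m^2/n\to0,\qquad n\epsilon^4\to0,\qquad m\epsilon^2\to0 .$$
Constants may depend on $K$ and $(\omega_j)$.

*Step 1: truncation.* Let $\Theta'$ be $\Theta_{[\bar m]}$ padded with zeros. Then $n\|\Theta-\Theta'\|_F^2\to0$. Split $\Theta-\Theta'$ into its last $n-\bar m$ rows and a remainder supported on the last $n-\bar m$ columns.

The law $\mathrm{vMF}_n(\Theta')$ is invariant under orthogonal transformations of those rows, and of those columns. Under it, $\langle\Theta-\Theta',O\rangle$ therefore has mean zero. Lemma 2(a) and the Cauchy–Schwarz inequality give
$$\mathrm{KL}(\mathrm{vMF}_n(\Theta'),\mathrm{vMF}_n(\Theta))=\log Ee^{n\langle\Theta-\Theta',O\rangle}\le Cn\|\Theta-\Theta'\|_F^2\to0.$$
The Gaussian laws are close by (2). We may thus assume $\Theta=\Theta'$. The $\bar m\times\bar m$ corner is then sufficient in both experiments, and we work with it alone.

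*Step 2: independent coordinates.* Partition the corner into blocks of sizes $m$ and $\bar m-m$. With $J(A)=(I-A^TA)^{1/2}$, use the parametrization of Davis et al. (1982):
$$O_{[\bar m]}=\begin{pmatrix}A&J(A^T)B_2^T\\B_1J(A)&-B_1A^TB_2^T+J(B_1^T)B_3J(B_2^T)\end{pmatrix}.$$
It is almost surely one-to-one.

Under Haar measure, $A,B_1,B_2,B_3$ are independent corners of Haar matrices of orders $n$, $n-m$, $n-m$ and $n-2m$. To see this, write the full matrix as
$$\begin{pmatrix}A&J(A^T)U_2^T\\U_1J(A)&-U_1A^TU_2^T+U_{1\perp}HU_{2\perp}^T\end{pmatrix},$$
where $U_i$ has $m$ orthonormal columns and $U_{i\perp}$ completes them to a basis. By invariance in the last $n-m$ rows and columns, $U_1,U_2,H$ are independent and uniform given $A$. The first $\bar m-m$ rows of $U_i$ form $B_i$. Those of $U_{i\perp}$ equal $J(B_i^T)$ times a matrix with orthonormal rows. This identifies the conditional law of $B_3$.

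Put $T_0=\tau(\Theta_{11})$, $R_0=r(T_0)$ and
$$F_1=\Theta_{21}J(R_0),\qquad F_2=\Theta_{12}^TJ(R_0^T),\qquad F_3=\Theta_{22}.$$
Then $\|F_i\|_F\le\epsilon$, and $\|R_0\|\le1-2\eta$ for a constant $\eta>0$. We have $\langle\Theta,O\rangle=\langle\Theta_{11},A\rangle+\sum_i\langle F_i,B_i\rangle+h$, where
$$\begin{aligned}h={}&\langle\Theta_{21},B_1\{J(A)-J(R_0)\}\rangle+\langle\Theta_{12}^T,B_2\{J(A^T)-J(R_0^T)\}\rangle\\&+\langle\Theta_{22},\,J(B_1^T)B_3J(B_2^T)-B_3-B_1A^TB_2^T\rangle .\end{aligned}$$
Let $P$ be the law of $(A,B_1,B_2,B_3)$, and let $Q$ be the product law obtained by deleting $h$. Thus $dP\propto e^{nh}dQ$, and Lemma 2(b) applies to each factor of $Q$ for large $n$.

*Step 3: the block $A$ under $Q$.* We first show that, for each fixed $p\ge1$,
$$E_Q\|A-R_0\|^p\le C_p(m/n)^{p/2}. \tag{11}$$
After rotations, $\Theta_{11}$ is diagonal and nonnegative. Then $EA$ is diagonal, by sign symmetry.

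The density of $A$ is proportional to $e^{n\langle\Theta_{11},A\rangle}\det(I-A^TA)^{(n-2m-1)/2}$. For a constant matrix $F$, the vector field $(I-AA^T)F$ has divergence $-(m+1)\langle A,F\rangle$. Integration by parts gives
$$(n-m)EA=n(I-EAA^T)\Theta_{11}.$$
Let $a,\theta,\rho$ be corresponding diagonal entries of $EA,\Theta_{11},R_0$. Each entry of $A$ has variance at most $2/n$, so $|a-\theta(1-a^2)|\le Cm/n$. Since $\rho=\theta(1-\rho^2)$,
$$a-\theta(1-a^2)=(a-\rho)\{1+\theta(a+\rho)\}.$$
The last factor is at least $1-\theta(1-\rho)\ge1/2$. Hence $\|EA-R_0\|\le Cm/n$, and Lemma 2(b) gives (11).

Now put $w=r^{-1}(A)$. The Jacobian of $r$, the product of its divided differences, is $\det(I+w^Tw)^{-m-1/2}$. So $w$ has density proportional to $e^{-n\Phi(w)}$, where
$$\Phi(w)=\tfrac12\log\det(I+w^Tw)-\langle\Theta_{11},r(w)\rangle.$$
With $q(x)=x/(1+x^2)$,
$$\nabla\Phi(w)=q(w)-Dr(w)[\Theta_{11}]=Dr(w)[\vartheta(w)-\vartheta(T_0)].$$
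Thus $\nabla\Phi(T_0)=0$ and $\nabla^2\Phi(T_0)=\mathcal I_{T_0}$.

The convex set $\|w\|<r^{-1}(1-\eta)$ has probability tending to one under both $Q$ and $N_n(T_0)$. On it, Lemma 1 and $D^2q(0)=0$ give
$$\|D^2(\nabla\Phi)(w)[\zeta,\zeta]\|_F\le C(\|w\|_F+\|\Theta_{11}\|_F)\|\zeta\|^2 .$$
Taking $\zeta=w-T_0$ in Taylor's formula, we obtain
$$\|\nabla\Phi(w)-\mathcal I_{T_0}\zeta\|_F\le C(\|\zeta\|^2+\sqrt m\|\zeta\|^3),\qquad\|\zeta\|\le C\|A-R_0\|.$$
Condition both laws on this set, and apply (10) with the Gaussian law as reference. By (11), the divergence is at most $C(m^2/n+m^4/n^2)\to0$. So the law of $w$ under $Q$ is within $o(1)$ of $N_n(T_0)$.

*Step 4: $P$ is close to $Q$.* Let $\mathcal C$ be the convex part of the support on which $\|A\|<1-\eta$ and $\|B_1\|,\|B_2\|<1/2$. Lemma 2(b), Step 3 and $\bar m=o(n)$ give $Q(\mathcal C^c)\le e^{-cn}$.

The matrices paired with blocks of $\Theta$ in $h$ have bounded norm and rank at most $3m$. So $|h|\le C\epsilon\sqrt m=o(1)$ everywhere, and $P(\mathcal C^c)\le e^{o(n)-cn}\to0$.

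We claim that on $\mathcal C$ we have $\|\nabla h\|\le C\,\mathsf e$, where
$$\begin{aligned}\mathsf e={}&\epsilon\|A-R_0\|+\|\Theta_{21}^TB_1\|_F+\|\Theta_{12}B_2\|_F+\|\Theta_{22}^TB_1\|_F+\|\Theta_{22}B_2\|_F\\&+\|\Theta_{22}B_3^TB_1\|_F+\|\Theta_{22}^TB_3B_2\|_F .\end{aligned}$$
For the terms of $h$ without $B_3$, this follows by differentiation, since $J$ is Lipschitz there. For the others, use
$$J(B_i^T)=I-B_i\{I+J(B_i)\}^{-1}B_i^T.$$
The gradient in $B_3$ has norm at most $\|\Theta_{22}^TB_1\|_F+\|\Theta_{22}B_2\|_F$. With $G=\Theta_{22}J(B_2^T)B_3^T$, the gradient in $B_1$ has norm at most $C(\|GB_1\|_F+\|G^TB_1\|_F)\le C\,\mathsf e$. The case of $B_2$ is symmetric. This proves the claim.

The function $\mathsf e$ is $C\epsilon$-Lipschitz. Lemma 2(b), (11), independence and $\|B_1\|_F^2,\|B_2\|_F^2\le m$ give
$$E_Q\mathsf e^2\le C\epsilon^2(m/n+\epsilon^2).$$
Let $P',Q'$ be the two laws conditioned on $\mathcal C$. Using both inequalities in (10),
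$$\begin{aligned}\mathrm{KL}(P',Q')&\le CnE_{P'}\mathsf e^2\le Cn\{E_{Q'}\mathsf e^2+\epsilon^2W_2^2(P',Q')\}\\&\le C(m\epsilon^2+n\epsilon^4)+C\epsilon^2\,\mathrm{KL}(P',Q').\end{aligned}$$
The divergence is finite because $h$ is bounded. It therefore tends to zero.

*Step 5: the blocks $B_i$ under $Q$.* Each $F=F_i$ satisfies $\sum_{l,j}jF_{lj}^2\to0$. For $i=1,2$ this sum is at most $m\epsilon^2$, and for $i=3$ it is at most $K\sup_{j>m}j/\omega_j$.

By sufficiency, observing $B_i$ is equivalent to observing a matrix $U$ with $n'\in\{n-m,n-2m\}$ rows and orthonormal columns, whose uniform law is tilted by $e^{n\langle F,U\rangle}$. Here $F$ is padded with zero rows. Adjoin an independent triangular matrix $S$ as in (1). The map $(U,S)\mapsto US$ is one-to-one. We show that $US$ is close in total variation to $\sqrt nF+Z$.

Consider the QR factors $(U,S)$ of $\sqrt nF+Z$. Averaging the likelihood ratio over rotations shows that the $\chi^2$ divergence of the law of $S$ from its law at $F=0$ is
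$$Ee^{n\langle FF^T,H\rangle}-1\le e^{Cn\epsilon^4}-1\to0,$$
by Lemma 2(a). Given $S$, the factor $U$ is tilted by $\exp(\sqrt n\langle FS^T,U\rangle)$. Both tilts involve only the first $\bar m-m$ rows. By (10), the divergence between them is at most $C\|F(S-\sqrt nI)^T\|_F^2$. By (1), its mean under the null law of $S$ is at most $C\sum jF_{lj}^2\to0$. So the two joint laws of $(U,S)$ are within $o(1)$.

The padded rows of $\sqrt nF+Z$ are pure noise. Observing $B_i$ is thus asymptotically equivalent to observing $F_i+n^{-1/2}Z$.

*Step 6: assembly.* Steps 3–5 give equivalence to a Gaussian matrix with mean
$$\begin{pmatrix}T_0&F_2^T\\F_1&F_3\end{pmatrix}$$
and precision $n\mathcal I_{T_0\oplus0}$. Put $\Theta^0=\Theta_{11}\oplus0$. We have $\tau'(0)=1$, and $\tau(\theta)/\theta=\sqrt{1-\rho^2}$ when $\theta=\rho/(1-\rho^2)$. The displayed mean is therefore exactly $\tau(\Theta^0)+D\tau(\Theta^0)[\Theta-\Theta^0]$.

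By Lemma 1, it differs from $\tau(\Theta)$ by at most $C\epsilon^2$ in Hilbert–Schmidt norm, while $\|T_0\oplus0-\tau(\Theta)\|_F\le C\epsilon$. By (2), the divergence from $N_n(\tau(\Theta))$ is at most $C(n\epsilon^4+\epsilon^2)\to0$. ∎
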